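# A short proof of the second order conditions for broken extremals with mixed equality constraints on a variable time interval

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a self-contained proof of Osmolovskii's quadratic necessary condition for a Pontryagin minimum and of his quadratic sufficient condition for a strict bounded strong minimum. The problem has $C^2$ data, a variable time interval, endpoint equalities and inequalities, and mixed equality constraints with linearly independent gradients in the control. The control under examination is piecewise Lipschitz. Neither normality nor uniqueness of the multipliers is assumed. Both theorems are derived from one increment formula, written after a piecewise affine change of time.

**Keywords:** broken extremal, change of time, critical cone, quadratic form, Pontryagin minimum, bounded strong minimum.

## 1. Introduction

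The subject of this paper is the following problem. A trajectory $\mathcal T=(x(t),u(t)\mid t\in\Delta)$ consists of an interval $\Delta=[t_0,t_1]$, a Lipschitz state $x$ and a bounded measurable control $u$. Writing $p=(t_0,x(t_0),t_1,x(t_1))$, we seek

$$J(p)\to\min,\qquad F(p)\le0,\quad K(p)=0,\quad p\in\mathcal P, \tag{1}$$

$$\dot x=f(t,x,u),\qquad g(t,x,u)=0,\qquad (t,x,u)\in\mathcal Q. \tag{2}$$

The sets $\mathcal P,\mathcal Q$ are open, $J,F,K\in C^2(\mathcal P)$, and $f,g\in C^2(\mathcal Q)$. The matrix $g_u$ has full row rank wherever $g=0$.

Quadratic conditions for extremals with discontinuous control in this problem were stated by Milyutin and Osmolovskii (1998). Their proof comes in two parts. Osmolovskii (2004) treats a fixed interval, in 136 pages resting on the abstract theory of Levitin, Milyutin and Osmolovskii (1978). Osmolovskii (2009, Theorems 2.3 and 3.1) then transfers the result to a variable interval. See also the book by Osmolovskii and Maurer (2012).

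Related results address different statements. Dmitruk and Kaganovich (2011) study an extended weak minimum. Bonnans, Dupuis and Pfeiffer (2014) and Avakov and Magaril-Il'yaev (2017) use quadratic forms without terms for the displacement of jumps. Agrachev and Motta (2026) apply Jacobi curves to normal piecewise regular extremals with smooth data and fixed end states.

We prove both theorems of Osmolovskii (2009) directly, using neither the fixed-interval theorems nor the maximum principle. The tools are the implicit function theorem, basic facts on differential equations, separation in finite dimensions, and weak compactness in $L^2$.

The main simplification concerns sufficiency. Near a jump, a competing control may pass between the two one-sided values arbitrarily often. We change time so that it spends equally long on the wrong value before and after the jump. One integration by parts then shows that the term coupling these excursions with the state is of higher order. We have not seen this balancing step elsewhere.

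The other ideas have known sources.

- Needles inserted by a change of time, and the finite intersection argument, are due to Dubovitskii and Milyutin; see their 1965 paper and the account in Dmitruk and Osmolovskii (2014). Avakov and Magaril-Il'yaev (2017) use finite intersections at second order.
- Moving switching times by reparametrization is standard. It appears, for instance, in Dmitruk and Kaganovich (2011) and Agrachev and Motta (2026).
- The substitution in Lemma 4.1 comes from Osmolovskii (2009), and our function $\Gamma$ is a version of his order function.
- Proving sufficiency through weak limits of normalized variations goes back to McShane (1942) and Hestenes (1947). The integration by parts is in the spirit of Goh (1966).

We now recall the two notions of minimum. Consider sequences of admissible trajectories $\mathcal T^n=(x^n,u^n\mid t\in\Delta^n=[t_0^n,t_1^n])$, with endpoints $p^n$, such that for some compact $\mathcal C\subset\mathcal Q$

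$$t_0^n\to t_0,\qquad t_1^n\to t_1,\qquad (t,x^n(t),u^n(t))\in\mathcal C\ \text{ a.e. on }\Delta^n. \tag{3}$$

**Definition 1.1.** $\mathcal T$ is a *Pontryagin minimum* if no such sequence satisfies
$$J(p^n)<J(p),\qquad \max_{\Delta^n\cap\Delta}|x^n-x|\to0,\qquad \int_{\Delta^n\cap\Delta}|u^n-u|\,dt\to0 .$$

Components of $x$ are called *unessential* if $f,g$ do not depend on them and $J,F,K$ are affine in their endpoint values. We understand that the domain $\mathcal Q$ does not depend on them either, and that the affinity is joint in all these values. The coefficients may depend continuously on the remaining arguments. Remark 4.1 shows why the definition has to be read in this way. Let $\underline x$ be the vector of the other components.

**Definition 1.2.** $\mathcal T$ is a *strict bounded strong minimum* if no such sequence satisfies
$$\mathcal T^n\ne\mathcal T,\qquad J(p^n)\le J(p),\qquad x^n(t_0^n)\to x(t_0),\qquad \max_{\Delta^n\cap\Delta}|\underline x^n-\underline x|\to0 .$$

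## 2. Necessary conditions for a Pontryagin minimum

Fix an admissible trajectory $\mathcal T$ whose control is piecewise Lipschitz, with jumps at the interior points $\Theta=\{t^1<\dots<t^s\}$. These points cut $\Delta$ into closed *pieces*. On each piece, functions take their one-sided values at the ends, and the graph of $(x,u)$ lies in $\mathcal Q$. For a function $a$ we write
$$a^{k\pm}=a(t^k\pm),\qquad [a]^k=a^{k+}-a^{k-},\qquad a^k_{\rm av}=\tfrac12(a^{k+}+a^{k-}).$$

Put
$$H=\psi f,\qquad \bar H=H-\nu g,\qquad l=\alpha_0J+\alpha F+\beta K,$$
and $U(t,x)=\{u\mid (t,x,u)\in\mathcal Q,\ g(t,x,u)=0\}$. The set $M_0$ consists of the tuples $\lambda=(\alpha_0,\alpha,\beta,\psi,\psi_0,\nu)$, with $\psi,\psi_0$ continuous and piecewise smooth and $\nu$ piecewise Lipschitz, such that

$$\alpha_0\ge0,\quad\alpha\ge0,\quad\alpha F(p)=0,\quad\alpha_0+\textstyle\sum\alpha_i+\sum|\beta_j|=1, \tag{4}$$

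and, along $\mathcal T$ for $t\in\Delta\setminus\Theta$,

$$\begin{gathered}
\dot\psi=-\bar H_x,\qquad\dot\psi_0=-\bar H_t,\qquad\bar H_u=0,\\
\psi(t_0)=l_{x_0},\quad\psi_0(t_0)=l_{t_0},\quad\psi(t_1)=-l_{x_1},\quad\psi_0(t_1)=-l_{t_1},\\
\max_{\tilde u\in U(t,x(t))}H(t,x(t),\tilde u,\psi(t))=H(t,x(t),u(t),\psi(t))=-\psi_0(t).
\end{gathered} \tag{5}$$

For $\lambda\in M_0$ let
$$D^k=\bar H_x^{k+}\bar H_\psi^{k-}-\bar H_x^{k-}\bar H_\psi^{k+}+[\bar H_t]^k .$$

Let $\mathcal Z$ be the space of tuples $\bar z=(\bar t_0,\bar t_1,\bar\xi,\bar x,\bar u)$, where $\bar t_0,\bar t_1\in\mathbb R$, $\bar\xi\in\mathbb R^s$, $\bar x$ is of class $W^{1,2}$ on each piece and $\bar u\in L^2$, such that with $w=(x,u)$, $\bar w=(\bar x,\bar u)$,

$$\dot{\bar x}=f_w\bar w,\qquad g_w\bar w=0,\qquad[\bar x]^k=[\dot x]^k\bar\xi_k\quad(k=1,\dots,s). \tag{6}$$

Set
$$\bar p=\big(\bar t_0,\ \bar x(t_0)+\bar t_0\dot x(t_0),\ \bar t_1,\ \bar x(t_1)+\bar t_1\dot x(t_1)\big).$$
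The *critical cone* $\mathcal K\subset\mathcal Z$ is defined by

$$J'(p)\bar p\le0,\qquad F_i'(p)\bar p\le0\ \text{ if }F_i(p)=0,\qquad K'(p)\bar p=0, \tag{7}$$

and the quadratic form is

$$\begin{aligned}
\Omega(\lambda,\bar z)={}&\langle l_{pp}\bar p,\bar p\rangle-\int_\Delta\langle\bar H_{ww}\bar w,\bar w\rangle\,dt+\sum_{k=1}^s\Big(D^k\bar\xi_k^2+2[\dot\psi]^k\bar x^k_{\rm av}\bar\xi_k\Big)\\
&+\Big(2\dot\psi\bar x\,\bar t_1+(\dot\psi_0+\dot\psi\dot x)\bar t_1^{\,2}\Big)\Big|_{t=t_1}-\Big(2\dot\psi\bar x\,\bar t_0+(\dot\psi_0+\dot\psi\dot x)\bar t_0^{\,2}\Big)\Big|_{t=t_0}.
\end{aligned} \tag{8}$$

**Theorem 2.1.** *If $\mathcal T$ is a Pontryagin minimum, then $M_0\neq\emptyset$ and*
$$\max_{\lambda\in M_0}\Omega(\lambda,\bar z)\ge0\qquad\text{for all }\bar z\in\mathcal K .$$

## 3. Sufficient conditions for a bounded strong minimum

Let $\mathcal T$ be as in Section 2. Denote by $\mathrm{Leg}_+(M_0^+)$ the set of $\lambda\in M_0$ with the following properties.

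1. *Strict maximum principle:* $\psi_0(t)+H(t,x(t),\tilde u,\psi(t))<0$ for all $t\in\Delta$ and all $\tilde u\in U(t,x(t))$ other than the one-sided values of $u$ at $t$.
2. *Strengthened Legendre–Clebsch condition:* $-\bar H_{uu}$ is positive definite on $\ker g_u$ at every point of every closed piece.
3. $D^k>0$ for $k=1,\dots,s$.

Put $\bar\gamma(\bar z)=\bar t_0^{\,2}+\bar t_1^{\,2}+|\bar\xi|^2+|\bar x(t_0)|^2+\int_\Delta|\bar u|^2dt$.

**Theorem 3.1.** *Suppose that there are a nonempty compact set $M\subset\mathrm{Leg}_+(M_0^+)$ and a number $C>0$ such that*
$$\max_{\lambda\in M}\Omega(\lambda,\bar z)\ge C\bar\gamma(\bar z)\qquad\text{for all }\bar z\in\mathcal K .$$
*Then $\mathcal T$ is a strict bounded strong minimum.*

## 4. Proofs

We regard time as a state and write
$$y=(t,x),\quad \underline y=(t,\underline x),\quad q=(y,u),\quad\varphi(q)=(1,f(q)),\quad\Psi=(\psi_0,\psi).$$
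Time along $\mathcal T$ is denoted by $\tau$, so that $q(\tau)=(\tau,x(\tau),u(\tau))$ and $\dot y=\varphi(q)$. Functions without arguments are evaluated along $\mathcal T$.

With $\mathcal H(\tau,\tilde q)=\Psi(\tau)\varphi(\tilde q)-\nu(\tau)g(\tilde q)$, conditions (5) become

$$\mathcal H=0,\qquad\mathcal H_q=(-\dot\Psi,0),\qquad l_p=(\Psi(t_0),-\Psi(t_1)),\qquad\Psi\varphi(y,\tilde u)\le0\ \text{ on }U(y). \tag{9}$$

Moreover,
$$D^k=\dot\Psi^{k-}\dot y^{k+}-\dot\Psi^{k+}\dot y^{k-}=\dot\Psi^k_{\rm av}[\dot y]^k-[\dot\Psi]^k\dot y^k_{\rm av}.$$

Let $g_u^\dagger=g_u^\top(g_ug_u^\top)^{-1}$. Then (9) implies

$$\nu=\Psi\varphi_ug_u^\dagger,\qquad\dot\Psi=-\Psi(\varphi_y-\varphi_ug_u^\dagger g_y),\qquad\Psi(t_1)=-l_{y_1}. \tag{10}$$

Thus $\lambda$ depends linearly on $(\alpha_0,\alpha,\beta)$, the set $M_0$ is compact, and $\nu,\dot\Psi$ are Lipschitz on each piece.

**The change of time.** Let $\Sigma$ be the finite-dimensional space of continuous functions on $\Delta$ that are affine on each piece. Let $\hat{\mathcal Z}$ consist of all $\hat q=(\hat y,\hat u)\in W^{1,2}(\Delta)\times L^2(\Delta)$, where $\hat y=(\hat t,\hat x)$ and $\hat t\in\Sigma$, such that

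$$\dot{\hat y}=\varphi_q\hat q+\hat v\varphi,\qquad g_q\hat q=0,\qquad\text{where }\hat v=d\hat t/d\tau. \tag{11}$$

**Lemma 4.1.** *Given $\bar z\in\mathcal Z$, define $\hat t\in\Sigma$ by $\hat t(t_0)=\bar t_0$, $\hat t(t_1)=\bar t_1$, $\hat t(t^k)=-\bar\xi_k$. Put*
$$\hat q=\bar q+\hat t\,\dot q,\qquad\text{where }\bar q=(\bar y,\bar u),\quad\bar y=(0,\bar x).$$
*This is a linear bijection of $\mathcal Z$ onto $\hat{\mathcal Z}$, with $\bar p=(\hat y(t_0),\hat y(t_1))$. For every $\lambda\in M_0$,*

$$\Omega(\lambda,\bar z)=\langle l_{pp}\bar p,\bar p\rangle+\int_\Delta\big(2\hat v\dot\Psi\hat y-\langle\mathcal H_{qq}\hat q,\hat q\rangle\big)d\tau. \tag{12}$$

*Proof.* On each piece, both $e=\bar q$ and $e=\dot q$ solve $\dot e_y=\varphi_qe$, $g_qe=0$. This gives (11). The jump condition in (6) says exactly that $\hat y$ is continuous. The inverse map is $\bar q=\hat q-\hat t\dot q$.

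Differentiate $\mathcal H_q=(-\dot\Psi,0)$ in $\tau$ and apply the result to either of these $e$. We get
$$\langle\mathcal H_{qq}\dot q,e\rangle+\dot\Psi\varphi_qe-\dot\nu g_qe=-\ddot\Psi e_y,\qquad\text{that is,}\qquad\langle\mathcal H_{qq}\dot q,e\rangle=-\frac d{d\tau}(\dot\Psi e_y).$$
Hence the integrand in (12) equals
$$-\langle\bar H_{ww}\bar w,\bar w\rangle+\dot B,\qquad B=2\hat t\,\dot\Psi\bar y+\hat t^{\,2}\dot\Psi\dot y .$$
Now $\int_\Delta\dot B\,d\tau=B(t_1)-B(t_0)-\sum_k[B]^k$, and $B(t_1)-B(t_0)$ is the second line of (8). At $t^k$ we use $[ab]=[a]b_{\rm av}+a_{\rm av}[b]$ and $[\bar y]=[\dot y]\bar\xi$:
$$-[B]=2\bar\xi[\dot\Psi\bar y]-\bar\xi^2[\dot\Psi\dot y]=2\bar\xi[\dot\psi]\bar x_{\rm av}+\bar\xi^2\big(\dot\Psi_{\rm av}[\dot y]-[\dot\Psi]\dot y_{\rm av}\big).$$
This is the $k$th jump term of (8). ∎

Let $\sigma\in\Sigma$ with $v=1+\dot\sigma>0$. Take a solution of (2) on $[t_0+\sigma(t_0),\,t_1+\sigma(t_1)]$, with endpoints $\tilde p\in\mathcal P$, and read it at the time $t=\tau+\sigma(\tau)$. This gives a function $\tilde q=(\tilde y,\tilde u)$ on $\Delta$ with

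$$\dot{\tilde y}=v\varphi(\tilde q),\qquad g(\tilde q)=0. \tag{13}$$

Write $\delta q=(\delta y,\delta u)=\tilde q-q(\tau)$ and $\delta p=\tilde p-p$. The time component of $\delta y$ is $\sigma$. For $\lambda\in M_0$ define the excess function
$$E(\tau,\tilde q)=-\Psi(\tau)\varphi(\tilde q)-\dot\Psi(\tau)\big(\tilde y-y(\tau)\big).$$

**Lemma 4.2.** *With $R=l(\tilde p)-l(p)-l_p\delta p$,*

$$l(\tilde p)-l(p)=R+\int_\Delta\big(vE(\tau,\tilde q)+\dot\sigma\dot\Psi\delta y\big)d\tau. \tag{14}$$

*At points $\tilde q$ with $g(\tilde q)=0$, uniformly in $\tau$ as $\delta q\to0$,*

$$E(\tau,\tilde q)=-\tfrac12\langle\mathcal H_{qq}\delta q,\delta q\rangle+o(|\delta q|^2). \tag{15}$$

*Proof.* By (9), (13) and $\Psi\dot y=0$,
$$l_p\delta p=-\Psi\delta y\big|_{t_0}^{t_1}=-\int_\Delta\big(\dot\Psi\delta y+v\Psi\varphi(\tilde q)\big)d\tau ,$$
which is (14). If $g(\tilde q)=0$, then $-E=\mathcal H(\tau,\tilde q)-\mathcal H-\mathcal H_q\delta q$, so (15) is Taylor's formula. ∎

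**The necessary condition.** We use the classical second order multiplier rule in finite dimensions, and include its proof.

**Lemma 4.3.** *Let $0$ be a local minimizer of $\phi_0$ subject to $\phi_1,\dots,\phi_m\le0$ and $\kappa=0$, where all functions are $C^2$ and all $\phi_i(0)=0$. Let $\phi_i'(0)h\le0$ for $i=0,\dots,m$, and $\kappa'(0)h=0$. Then there is $(\mu,\beta)\ne0$ with $\mu\ge0$ such that $L=\sum_{i=0}^m\mu_i\phi_i+\beta\kappa$ satisfies $L'(0)=0$ and $L''(0)(h,h)\ge0$.*

*Proof.* If $\kappa'(0)$ is not onto, take $\mu=0$ and $\beta\ne0$ with $\beta\kappa'(0)=0$, changing the sign of $\beta$ if necessary.

Otherwise, whenever $\kappa'e+\kappa''(h,h)=0$, the implicit function theorem gives a curve $\varepsilon h+\frac12\varepsilon^2e+o(\varepsilon^2)$ in $\{\kappa=0\}$. By minimality, the numbers $\phi_i'e+\phi_i''(h,h)$ cannot then all be negative. So the affine set of all vectors
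$$\big(\phi'e+\phi''(h,h),\ \kappa'e+\kappa''(h,h)\big)$$
misses the convex set $\{(a,0)\mid\text{all }a_i<0\}$. Separation gives $(\mu,\beta)\neq0$ with $\mu\ge0$ and $L'e+L''(h,h)\ge0$ for all $e$. ∎

*Proof of Theorem 2.1.* It is enough to find, for each $\bar z\in\mathcal K$ with bounded $\bar u$, some $\lambda\in M_0$ with $\Omega(\lambda,\bar z)\ge0$.

Indeed, by (6) we have $\bar u=\bar u^0-g_u^\dagger g_x\bar x$, where $\bar u^0(\tau)\in\ker g_u$ can be chosen freely. Truncating $\bar u^0$ shows that the elements with bounded $\bar u$ form a dense subspace of $\mathcal Z$. The finite-dimensional map $\bar z\mapsto\bar p$ therefore has the same range on this subspace as on $\mathcal Z$. Using a linear right inverse with values in the subspace, we can correct the approximations so that they keep $\bar p$ unchanged. Thus such elements are dense in $\mathcal K$, and compactness of $M_0$ permits passage to the limit.

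Fix such a $\bar z$, and let $\hat q$ be given by Lemma 4.1. It is bounded.

(i) *A smooth family of trajectories.* Let $q^0\in\mathcal Q$ and $g(q^0)=0$. For $\tilde q$ near $q^0$, the implicit function theorem gives a unique small $\omega$ such that
$$\Pi_{q^0}(\tilde q):=\tilde u+g_u(q^0)^\top\omega\qquad\text{satisfies}\qquad g\big(\tilde y,\Pi_{q^0}(\tilde q)\big)=0 .$$
The map $\Pi_{q^0}$ is $C^2$, uniformly for $q^0$ in compact sets. Its differential at $q^0$ is $e\mapsto e_u-g_u^\dagger g_qe$.

A *needle* is a point $q_j=(y(\tau_j),u_j)$ with $\tau_j\in\Delta\setminus\Theta$ and $u_j\in U(y(\tau_j))$. Choose finitely many needles. For small parameters $\zeta=(\varepsilon,b,c,a)$ solve
$$\begin{gathered}
\dot{\tilde y}=(1+c+\varepsilon\hat v)\,\varphi(\tilde y,\tilde u),\qquad\tilde u=\Pi_{q(\tau)}\big(\tilde y,\,u(\tau)+\varepsilon\hat u(\tau)\big),\\
\tilde y(t_0)=y(t_0)+\varepsilon\hat y(t_0)+b,
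\end{gathered}$$
with the following interruptions. At each $\tau_j$, stop the clock $\tau$ and move $\tilde y$ along the vector field $\varphi(\tilde y,\Pi_{q_j}(\tilde y,u_j))$ for the time $a_j$. Needles with the same $\tau_j$ are taken in succession.

Let $p(\zeta)$ be the pair formed by the first and last points of this curve. By smooth dependence of solutions on parameters, $p(\zeta)$ is $C^2$ in a full neighbourhood of $0$, negative $a_j$ included.

If $a\ge0$, the curve, parametrized by its time component, solves (2). These solutions stay in a compact subset of $\mathcal Q$. As $\zeta\to0$, their time intervals tend to $\Delta$, their states tend to $x$ uniformly, and their controls tend to $u$ almost everywhere, hence in $L^1$. By Definition 1.1, $\zeta=0$ is a local minimizer in the problem

$$J(p(\zeta))\to\min,\qquad F(p(\zeta))\le0,\quad K(p(\zeta))=0,\quad-a\le0. \tag{16}$$

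On the $\varepsilon$-axis the needles play no role, and the curve solves (13) with $\sigma=\varepsilon\hat t$. By (11), $\hat q$ solves its variational equation, so

$$\delta q=\varepsilon\hat q+o(\varepsilon)\quad\text{in }L^\infty. \tag{17}$$

In particular $p_\varepsilon(0)=\bar p$, and by (7) this axis is a critical direction for (16).

(ii) *Multipliers.* Apply Lemma 4.3 to (16) in this direction, omitting inactive constraints. The triple $(\alpha_0,\alpha,\beta)$ is nonzero, since otherwise stationarity in $a$ would make the remaining multipliers vanish too. Normalize it as in (4), and define $\Psi,\nu$ by (10).

The equation for $\Psi$ is adjoint to the linearization in $\tilde y$ of the system in (i). Hence the derivatives of $l(p(\zeta))$ at $0$ with respect to $b$, $c$ and $a_j$ are
$$l_{y_0}-\Psi(t_0),\qquad-\int_\Delta\Psi\varphi\,d\tau,\qquad-\Psi(\tau_j)\varphi(q_j).$$
The lemma therefore yields

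$$\Psi(t_0)=l_{y_0},\qquad\int_\Delta\Psi\varphi\,d\tau=0,\qquad\frac{d^2}{d\varepsilon^2}\,l\big(p(\varepsilon,0,0,0)\big)\Big|_{\varepsilon=0}\ge0, \tag{18}$$

$$\Psi(\tau_j)\varphi(q_j)\le0\quad\text{for each chosen needle.} \tag{19}$$

Conditions (4) and (18) define a compact set of triples that does not depend on the needles. Each needle cuts out a closed subset by (19), and any finitely many of these subsets intersect. So one triple satisfies (4), (18), and (19) for all needles.

For this triple, taking $u_j=u(\tau_j)$ gives $\Psi\varphi\le0$. By (18), then, $\Psi\varphi=0$ on each piece. Thus $u(\tau)$ maximizes $\Psi\varphi(y,\cdot)$ on $U(y)$, and $\Psi\varphi_u$ is a combination of the rows of $g_u$. By (10) its coefficient vector is $\nu$. This proves (9), so $\lambda\in M_0$.

(iii) *The second derivative.* Inserting (17) into (14) and (15), and using (12), we obtain
$$l\big(p(\varepsilon,0,0,0)\big)-l(p)=\tfrac12\varepsilon^2\,\Omega(\lambda,\bar z)+o(\varepsilon^2).$$
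By (18), $\Omega(\lambda,\bar z)\ge0$. ∎

**Growth of the excess function.** Let $\lambda\in\mathrm{Leg}_+(M_0^+)$. By property 2, the form $-\langle\mathcal H_{qq}e,e\rangle$ is positive definite on the subspace $\{e_y=0,\ g_qe=0\}$. Compactness of the unit sphere and of the pieces gives $N>0$ such that, for all $\tau$ and $e$,
$$A_\tau(e):=-\langle\mathcal H_{qq}e,e\rangle+N|g_qe|^2+N|e_y|^2\ge|e|^2/N .$$
(This is Finsler's lemma.) If $g(\tilde q)=0$, then $g_q\delta q=O(|\delta q|^2)$. So, for small $\delta q$, (15) gives

$$2E=A_\tau(\delta q)-N|\delta y|^2+o(|\delta q|^2),\qquad E\ge\frac{|\delta u|^2}{4N}-N|\delta y|^2. \tag{20}$$

Let $V^{k\pm}$ be the open ball of radius $\rho$ about $(t^k,u^{k\pm})$ in $(t,u)$-space. Fix $\rho$ so small that:

- the intervals $I_k=[t^k-\rho,t^k+\rho]$ are disjoint and interior to $\Delta$;
- the graph of $u$ over $\tau<t^k$ is at positive distance from $V^{k+}$, and the graph over $\tau>t^k$ is at positive distance from $V^{k-}$.

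For $\tau\notin\Theta$ and $\tilde q=(\tilde t,\tilde x,\tilde u)$ define
$$\chi_k(\tau,\tilde q)=\begin{cases}+1,&\tau<t^k,\ (\tilde t,\tilde u)\in V^{k+},\\-1,&\tau>t^k,\ (\tilde t,\tilde u)\in V^{k-},\\0&\text{otherwise,}\end{cases}$$
$$\Gamma(\tau,\tilde q)=\begin{cases}|\tau-t^k|+|\tilde u-u^{k\pm}|^2,&\text{if }\chi_k=\pm1,\\|\delta u|^2,&\text{if all }\chi_k=0.\end{cases}$$
Thus $\chi_k\ne0$ marks a control near the wrong one-sided value. At most one $\chi_k$ is nonzero, and all vanish when $\delta q$ is small. Neither $\chi_k$ nor $\Gamma$ depends on $\lambda$. Put
$$G(\tau,\tilde q)=E(\tau,\tilde q)-\sum_k\chi_k[\dot\Psi]^k\delta y .$$

**Lemma 4.4.** *For each $\lambda\in\mathrm{Leg}_+(M_0^+)$ and each compact $\mathcal C\subset\mathcal Q$ there is $c>0$ such that*

$$G\ge c\,\Gamma-c^{-1}|\delta\underline y|^2\qquad\text{for }\tau\in\Delta\setminus\Theta,\ \tilde q\in\mathcal C,\ g(\tilde q)=0. \tag{21}$$

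*Proof.* The unessential components of $\dot\psi$ vanish, so neither side depends on the unessential components of $\tilde x$. After enlarging $\mathcal C$, we may take these equal to those of $x(\tau)$. Then $|\delta\underline y|=|\delta y|$.

If the lemma fails, there is a sequence of points $(\tau,\tilde q)$ along which

$$G<\Gamma/n-n|\delta y|^2. \tag{22}$$

Since $G$ and $\Gamma$ are bounded, $\delta y\to0$. Pass to a subsequence with $\tau\to\tau^*$ within one piece and $\tilde u\to u^*\in U(y(\tau^*))$. By (22), $\Psi(\tau^*)\varphi(y(\tau^*),u^*)\ge0$. By property 1, $u^*$ is a one-sided value of $u$ at $\tau^*$.

If it is the value belonging to the piece that contains $\tau$, then $\delta q\to0$. Eventually $G=E$ and $\Gamma=|\delta u|^2$, and (20) contradicts (22).

Otherwise $\tau^*=t^k$, and eventually $\tau=t^k\mp h$ with $h>0$, $\tilde u\to u^{k\pm}$ and $\chi_k=\pm1$. The definitions give
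$$\begin{aligned}
G-E(t^k\pm,\tilde q)&=\big(\Psi(t^k)-\Psi(\tau)\big)\varphi(\tilde q)+\dot\Psi^{k\pm}\big(y(\tau)-y(t^k)\big)+\big(\dot\Psi^{k\mp}-\dot\Psi(\tau)\big)\delta y\\
&=\pm h\big(\dot\Psi^{k\mp}\dot y^{k\pm}-\dot\Psi^{k\pm}\dot y^{k\mp}\big)+o(h)=D^kh+o(h).
\end{aligned}$$
By (20) at the point $t^k\pm$,
$$E(t^k\pm,\tilde q)\ge\frac{|\tilde u-u^{k\pm}|^2}{4N}-2N|\delta y|^2-O(h^2).$$
Since $D^k>0$, the sum of these two relations contradicts (22). ∎

**The sufficient condition.**

*Proof of Theorem 3.1.* Suppose that a sequence $\mathcal T^n$ as in Definition 1.2 exists. Choose $\sigma_n\in\Sigma$ with $\sigma_n\to0$ and $\sigma_n(t_i)=t_i^n-t_i$ for $i=0,1$. The values $\sigma_n(t^k)$ will be specified in (ii).

Read $\mathcal T^n$ at the time $\tau+\sigma_n(\tau)$, as in (13), and drop the index $n$. The functions $\chi_k,\Gamma,G$ are now evaluated at $(\tau,\tilde q(\tau))$. Constants may depend on $\lambda$, but not on $n$.

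For every $\lambda\in M$, admissibility and $J(\tilde p)\le J(p)$ give $l(\tilde p)\le l(p)$. By (14),

$$0\ge R+\int_\Delta\big(vG+\dot\sigma\dot\Psi\delta y\big)d\tau+\sum_k[\dot\Psi]^k\int_\Delta v\chi_k\,\delta y\,d\tau. \tag{23}$$

(i) *The controls converge.* By (3), the states $x^n$ are uniformly bounded and uniformly Lipschitz. Hence $\delta\underline y\to0$ uniformly. Also $R\to0$, because $l$ is affine in the unessential endpoint values and these stay bounded. Since $\dot\Psi$ has no unessential components, every term of (23) other than $\int vG\,d\tau$ tends to zero. Lemma 4.4 now gives

$$\int_\Delta\Gamma\,d\tau\to0. \tag{24}$$

On a set of measure $m$, the integral of $|\tau-t^k|$ is at least $m^2/4$. Therefore

$$\operatorname{meas}\{\chi_k\ne0\}\le2\Big(\int_\Delta\Gamma\,d\tau\Big)^{1/2}. \tag{25}$$

It follows that $\delta u\to0$ in measure. Returning to the original time, we see that $u^n-u\to0$ in measure on $\Delta^n\cap\Delta$.

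(ii) *Balancing the change of time.* Consider the continuous function
$$m_k(\theta)=\operatorname{meas}\{t<\theta\mid(t,u^n(t))\in V^{k+}\}-\operatorname{meas}\{t>\theta\mid(t,u^n(t))\in V^{k-}\}.$$
By (i) and the choice of $\rho$, we have $m_k(t^k\pm h)\to\pm h$ for each small $h>0$. So for large $n$ the function $m_k$ has a zero $\theta_k$, with $\theta_k\to t^k$.

From now on take $\sigma(t^k)=\theta_k-t^k$. Then $\sigma\to0$, so (23)–(25) remain valid. In addition,

$$\int_\Delta v\chi_k\,d\tau=m_k(\theta_k)=0. \tag{26}$$

(iii) *The last sum in (23) is negligible.* Put
$$\varepsilon^2=|\delta y(t_0)|^2+\|\sigma\|_\infty^2+\int_\Delta\Gamma\,d\tau,\qquad\mu_k(\tau)=\int_{t_0}^\tau v\chi_k\,d\tau',\qquad\eta=\delta y-\sum_k\mu_k[\dot y]^k .$$
Then $\varepsilon\to0$, and $\dot\sigma=O(\varepsilon)$ since $\Sigma$ is finite-dimensional.

By (26), $\mu_k$ vanishes unless $\tau+\sigma(\tau)\in I_k$. Again by (26), $\mu_k(\tau)$ is the integral of $v|\chi_k|$ over $[t_0,\tau]$ when $\tau<t^k$, and over $[\tau,t_1]$ when $\tau>t^k$. Using (25) and Fubini's theorem, we get

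$$\|\mu_k\|_\infty=O(\varepsilon),\qquad\|\mu_k\|_1=\int_\Delta v|\chi_k|\,|\tau-t^k|\,d\tau=O(\varepsilon^2),\qquad\|\mu_k\|_2=O(\varepsilon^{3/2}). \tag{27}$$

Next,
$$\dot\eta=v\varphi(\tilde q)-\varphi(q)-v\sum_k\chi_k[\dot y]^k .$$
Where $\chi_k=\pm1$, we have $\chi_k[\dot y]^k=\varphi(q^{k\pm})-\varphi(q^{k\mp})$, and both $\tilde q-q^{k\pm}$ and $q-q^{k\mp}$ are $O(|\delta y|+\sqrt\Gamma)$. Where all $\chi_k$ vanish, $|\delta q|\le|\delta y|+\sqrt\Gamma$. As $\varphi$ is Lipschitz on compact subsets of $\mathcal Q$, in both cases
$$|\dot\eta|=O\big(\varepsilon+|\delta y|+\sqrt\Gamma\big).$$
Since $|\delta y|\le|\eta|+O(\varepsilon)$, Gronwall's inequality gives

$$\|\delta y\|_\infty+\|\eta\|_{W^{1,2}}=O(\varepsilon). \tag{28}$$

In particular $\varepsilon>0$, for otherwise $\mathcal T^n=\mathcal T$.

We have $\int_\Delta\dot\mu_k\mu_j\,d\tau=0$ for all $j$. For $j\ne k$ the supports are disjoint, and for $j=k$ the integrand is the derivative of $\mu_k^2/2$. Therefore
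$$\int_\Delta v\chi_k\,\delta y\,d\tau=\int_\Delta\dot\mu_k\eta\,d\tau=-\int_\Delta\mu_k\dot\eta\,d\tau=O(\varepsilon^{5/2}),$$
and (23) reduces to

$$\tfrac12\langle l_{pp}\delta p,\delta p\rangle+\int_\Delta\big(vG+\dot\sigma\dot\Psi\delta y\big)d\tau\le o(\varepsilon^2). \tag{29}$$

(iv) *A critical direction in the limit.* Let $S=\{\tau\mid|\delta u|\le\sqrt\varepsilon\}$, with indicator $1_S$. On $S$, $\delta q$ tends to zero uniformly, so eventually all $\chi_k=0$, $G=E$ and $\Gamma=|\delta u|^2$ there. By (25) and Chebyshev's inequality, $\operatorname{meas}(\Delta\setminus S)=O(\varepsilon)$.

Pass to a subsequence along which
$$\eta/\varepsilon\to\hat y\ \text{ uniformly and weakly in }W^{1,2},\qquad1_S\,\delta u/\varepsilon\to\hat u\ \text{ weakly in }L^2 .$$
The time components of $\eta$ and $\delta y$ both equal $\sigma$, so $\sigma/\varepsilon\to\hat t$ in $\Sigma$. By (27), $\delta y/\varepsilon\to\hat y$ in $L^2$ and at both ends of $\Delta$. Hence $1_S\,\delta q/\varepsilon\to\hat q=(\hat y,\hat u)$ weakly in $L^2$.

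Uniformly on $S$,
$$\dot\eta=\varphi_q\delta q+\dot\sigma\varphi+o(\varepsilon+|\delta q|),\qquad g_q\delta q=o(|\delta q|),$$
while $\int_{\Delta\setminus S}|\dot\eta|\,d\tau=O(\varepsilon^{3/2})$ by (28). Dividing by $\varepsilon$ and passing to the limit, we obtain (11).

By Lemma 4.1, $\hat q$ corresponds to some $\bar z\in\mathcal Z$, and $\delta p/\varepsilon\to\bar p$. The relations $J(\tilde p)\le J(p)$, $F(\tilde p)\le0$, $K(\tilde p)=0$ imply (7). Thus $\bar z\in\mathcal K$. Note that $\bar z$ does not depend on $\lambda$.

(v) *The contradiction.* Let $\lambda\in M$. By (21) and (28), the integral of $vG$ over $\Delta\setminus S$ is at least $-O(\varepsilon^3)$. On $S$ we use the first relation in (20). The nonnegative form $\int A_\tau\,d\tau$ is weakly lower semicontinuous on $L^2$, and $g_q\hat q=0$. Hence
$$\liminf\frac2{\varepsilon^2}\int_\Delta vG\,d\tau\ge\int_\Delta\big(A_\tau(\hat q)-N|\hat y|^2\big)d\tau=-\int_\Delta\langle\mathcal H_{qq}\hat q,\hat q\rangle\,d\tau .$$
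Together with (29) and (12), this gives $\Omega(\lambda,\bar z)\le0$ for every $\lambda\in M$. By the hypothesis of the theorem, $\bar\gamma(\bar z)=0$. So $\bar z=0$ and $\hat q=0$.

Consequently $|\delta p|$, $\|\sigma\|_\infty$ and $\|\delta y\|_2$ are all $o(\varepsilon)$. Now (29) and (21), for any one $\lambda\in M$, give $\int_\Delta\Gamma\,d\tau=o(\varepsilon^2)$. All three terms in the definition of $\varepsilon^2$ are thus $o(\varepsilon^2)$, which is impossible. ∎

**Remark 4.1.** Theorem 3.1 would be false under a looser reading of the word "unessential". Fix $\Delta=[0,1]$ and $x(0)=0$ by endpoint constraints, and let
$$\dot x_1=u^2,\qquad\dot x_2=u,\qquad g=u^3-u .$$
In both cases below, $u\equiv0$ satisfies the hypothesis of the theorem, with $\mathcal K=\{0\}$.

- Take $J=x_2(1)$ and $\mathcal Q=\{u>-\frac12\}\cup\{x_1>\frac14\}$, a domain that depends on $x_1$. The control equal to $1$ on $[0,\frac13]$ and to $-1$ afterwards has negative cost.
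- Take $\mathcal Q=\{u>-\frac12\}$ and $J=x_2(1)(1-2x_1(1))$, which is only separately affine. The control $u\equiv1$ has negative cost.

If both components counted as unessential, these controls would violate Definition 1.2.
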